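# Band gaps in perceptron learning: how far one example must move the weights

Claude

*Autonomous unpublished manuscript*

## Abstract

For a perceptron with $N$ weights and $\alpha N$ random Gaussian patterns, let $\Delta$ be the mean squared displacement of the weights when one example is replaced. The cavity method gives $\Delta\sim1/N$, with a coefficient that diverges when the activation distribution has a band gap. We ask what a gap costs an arbitrary learning rule. For unit weight vectors and a gap $(-\kappa,\kappa)$ we find explicit loads $\alpha_0<\alpha_1$. Below $\alpha_0$, the best rule that empties the gap has $\Delta\asymp1/N$. Above $\alpha_0$, every rule that leaves a small fraction $\epsilon$ of the examples in the gap has $\Delta\ge c/(N\epsilon+\sqrt N)$, and this order is attained up to $\alpha_1$. The lower bound holds at every load for rules with bounded Onsager reaction and with weight norm bounded above and below. For a class of piecewise quadratic costs it gives $\Delta\ge c/\sqrt N$ for gradient descent from a random initial state.

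## 1. Introduction

Mean-field descriptions of learning compare a network trained with an example to one trained without it. In the theory of Wong, Li and Luo [1], the two networks differ by a linear response. At a steady state, the activation $x$ of an example is tied to its cavity activation $h$ by $x-h=\gamma g'(x)$, where $-g$ is the cost and $\gamma$ a susceptibility. The squared displacement of the weights is then

$$
\frac1N\,\frac{(x-h)^2}{1-\alpha\langle(1-\partial x/\partial h)^2\rangle}.\tag{1}
$$

A band gap makes $x(h)$ discontinuous, so the average in (1) diverges. This was taken in [1] as the signal of a rough energy landscape; see also [2,3].

Much of the stable regime is now rigorous. This includes the dynamics at finite times [4], the response to one example for convex costs [5,6], and the statics of non-convex costs under the stability condition [7,8]. Opening a gap around the origin is the problem of unsupervised maximal stability, or of the furthest hyperplane [9,10]. For such non-convex problems, recent work asks which solutions Lipschitz or noise-stable algorithms can reach [11–13]. To our knowledge, none of this work determines a displacement between the scales $1/N$ and $1$ for a rule that opens a gap.

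The divergence of (1) does not settle the matter, because it presupposes a minimum in which $x$ is a function of $h$. A rule could select another local minimum, exploit hysteresis, or ignore the energy altogether. Here we bound the displacement of all such rules, for random Gaussian patterns. In the language of algorithms, we bound their average sensitivity [14].

For unit weights and a gap $(-\kappa,\kappa)$, the best possible displacement jumps from order $N^{-1}$ to order $N^{-1/2}$ at an explicit load $\alpha_0$. Hence no choice of cost or dynamics can extend the $1/N$ response of [1] past $\alpha_0$ while keeping the gap empty. On the other hand, for a range of loads above $\alpha_0$ the gap does not force a macroscopic displacement. For rules with bounded reaction $x-h$ and non-degenerate weight norm, the lower bound holds at every load.

The lower bounds use two tools.

(a) *The reaction vector.* From the reactions of an arbitrary rule we build a vector that plays the role of the TAP field. It shows that the static relation $|J|^2=\alpha\langle(x-h)^2\rangle$ of [1] survives as an inequality whenever $\Delta=o(N^{-1/2})$. A related inequality for the law of $x$ alone is the Wasserstein bound of [15].

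(b) *Integration by parts over the examples.* If one replacement sends only $o(\sqrt N)$ examples across the gap, the band of an example cannot depend on its cavity field along the reaction vector. The method is a resampling form of Stein's method, as in [16]. The principle that small influences prevent correlation with a majority is familiar from noise sensitivity [17], and a similar square root appears in replicable learning [18].

Section 2 fixes the notation, and Section 3 develops the two tools. Section 4 proves the lower bounds, and Section 5 applies them to local minima and gradient descent. Section 6 constructs matching rules, and Section 7 concludes. The appendices contain the Gaussian estimates and the analysis of the constructed rules.

## 2. Formulation

The patterns $\xi^1,\dots,\xi^p$ are independent standard Gaussian vectors in $\mathbb R^N$, with $p/N\to\alpha\in(0,\infty)$. Random binary outputs are absorbed into the patterns. Let $\Xi$ be the matrix with rows $\xi^\mu$, and put $\Lambda=\|\Xi\|/\sqrt N$. The moments of $\Lambda$ are bounded, and $\Lambda\le\Lambda_0=2+\sqrt\alpha$ with probability $1-e^{-cN}$. Constants $c,C>0$ do not depend on $N$.

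A *learning rule* is any measurable map $J=J(\Xi,\omega)\in\mathbb R^N$. The seed $\omega$ is independent of $\Xi$ and may contain an initial condition. For any quantity $A$, let $A^{(\nu)}$ be its value when $\xi^\nu$ is replaced by an independent copy $\hat\xi^\nu$ and the seed is kept. The displacement, the generic activations and the cavity activations are

$$
\Delta=\frac1p\sum_\nu\mathbb E|J-J^{(\nu)}|^2,\qquad x_\mu=\xi^\mu\cdot J,\qquad h_\mu=\xi^\mu\cdot J^{(\mu)}.
$$

A replacement is a removal followed by an addition. Our lower bounds therefore hold, up to a factor $4$, for the addition of one example as in [1].

Brackets $\langle\cdot\rangle$, and probabilities involving $x$ and $h$, average over both the randomness and the label $\mu$. The *occupancy* of a gap $(x_-,x_+)$ is

$$
\epsilon=\mathbb P(x_-<x<x_+).
$$

We write $[z]_L$ for $z$ clipped to $[-L,L]$. Let $\mathbb E_\nu$ average over $\xi^\nu$ alone, and let $D_\nu=1-\mathbb E_\nu$. The $D_\nu$ are commuting orthogonal projections, so

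$$
\mathbb E[A\,D_\nu B]=\mathbb E[(A-A^{(\nu)})B],\qquad 
\mathbb E\Big|\sum_\mu D_\mu A_\mu\Big|^2=\sum_{\mu,\nu}\mathbb E[D_\nu A_\mu\cdot D_\mu A_\nu].\tag{2}
$$

We call $A$ *slow* if $p^{-1}\sum_\nu\mathbb E|A-A^{(\nu)}|^2=o(N^{-1/2})$. Lipschitz functions of slow quantities are slow.

## 3. The cavity method for an arbitrary rule

Consider a sequence of rules with $|J|\le r_1$. Let $\psi:\mathbb R\to[0,1]$, which will indicate the upper band and may depend on $N$. Throughout this section we assume

$$
\Delta=o(N^{-1/2}),\qquad \frac1{p^2}\sum_{\mu\ne\nu}\mathbb E|\psi(x_\mu)-\psi(x_\mu^{(\nu)})|=o(N^{-1/2}).\tag{H}
$$

**Proposition 1.** *Assume (H), fix $M,\eta>0$, and put $U=\langle[x-h]_M^2\rangle$. There are random variables $q\in[0,|J|^2]$ and $v$ with the following properties. Given $(J,q)$, the variable $v$ is centred Gaussian with variance $|J|^2-q$. Moreover,*

$$
\mathbb Eq\ge\alpha U-\eta-o(1).\tag{3}
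$$

*For all bounded continuous $F_\pm$, with $z$ an independent standard Gaussian,*

$$
\langle\psi(x)F_+(h)+(1-\psi(x))F_-(h)\rangle\ge\mathbb E\min_\pm\mathbb E_zF_\pm(v+\sqrt q\,z)-o(1).\tag{4}
$$

Thus the cavity activation has a component of variance $q$ that the choice of band cannot anticipate, and this component limits the size of the reaction.

*Proof.* Define the reactions and the reaction vector by

$$
b_\mu=\xi^\mu\cdot D_\mu J,\qquad u_\mu=[b_\mu]_M,\qquad Z=\frac1N\sum_\mu D_\mu(u_\mu\xi^\mu).
$$

We have $\mathbb E(b_\mu-x_\mu+h_\mu)^2=\frac12\mathbb E|J-J^{(\mu)}|^2$, so $\langle u^2\rangle=U+o(1)$.

*Step 1: $Z$ is slow.* For $\mu\neq\nu$,

$$
|u_\mu-u_\mu^{(\nu)}|\le|\xi^\mu\cdot(J-J^{(\nu)})|+|\xi^\mu\cdot\mathbb E_\mu(J-J^{(\nu)})|.
$$

Bound the sum of squares of the first term using $\|\Xi\|$. In the second term, $\xi^\mu$ multiplies a vector independent of it. This gives

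$$
\frac1p\sum_{\mu,\nu}\mathbb E(u_\mu-u_\mu^{(\nu)})^2\le C(N\Delta+1)=o(\sqrt N).\tag{5}
$$

Write $NZ=\Xi^{T}u-\sum_\mu m_\mu$, where $m_\mu=\mathbb E_\mu[u_\mu\xi^\mu]$. Bessel's inequality gives $|m_\mu|\le M$ and $|m_\mu-m_\mu^{(\nu)}|^2\le\mathbb E_\mu(u_\mu-u_\mu^{(\nu)})^2$ for $\mu\ne\nu$. Also $m_\nu^{(\nu)}=m_\nu$. Hence

$$
\mathbb E|Z-Z^{(\nu)}|^2\le \frac CN\big(1+\mathbb E|u-u^{(\nu)}|^2\big),
$$

and $Z$ is slow by (5).

*Step 2: moments of $Z$.* Since $D_\mu$ is self-adjoint and $u_\mu b_\mu\ge u_\mu^2$,

$$
\mathbb E\,J\cdot Z=\frac1N\sum_\mu\mathbb E\,u_\mu b_\mu\ge\alpha U-o(1).
$$

Appendix A shows that $\mathbb E|Z|^2\le\alpha U+o(1)$. Put

$$
\phi=\frac{J\cdot Z}{|Z|^2+\eta},\qquad V_s=J-s\phi Z,\qquad q_s=|J|^2-|V_s|^2\qquad(0\le s\le1).
$$

These are bounded Lipschitz functions of $(J,Z)$, hence slow, and $q_s\ge0$. Take $q=q_1$. Then

$$
q\ge\frac{(J\cdot Z)^2}{|Z|^2+\eta}\ge2J\cdot Z-|Z|^2-\eta,
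$$

which proves (3).

*Step 3: a test example.* Let $\xi$ be a fresh pattern, and let $J^{\mu\leftarrow\xi}$ be the output when $\xi$ takes the place of $\xi^\mu$. Define

$$
f=\frac1p\sum_\mu\psi(\xi\cdot J^{\mu\leftarrow\xi})\in[0,1].
$$

Exchanging $\xi$ and $\xi^\mu$ shows that $\langle\psi(x)F(h)\rangle=\mathbb E[fF(\xi\cdot J)]$. By (H),

$$
\sum_\nu\mathbb E|f-f^{(\nu)}|=o(\sqrt N).\tag{6}
$$

Appendix B deduces that $f$ behaves as a constant under Gaussian integration by parts along $Z$. Precisely, let the scalar $A$ and the vector $V$ be bounded slow functions of $(\Xi,\omega)$. Then

$$
\mathbb E\big[f\,Ae^{i\xi\cdot V}(\xi\cdot Z-iV\cdot Z)\big]\to0.\tag{7}
$$

Fix a real $k$ and let $G_s=\exp(ik\,\xi\cdot V_s-k^2q_s/2)$. Then

$$
\partial_sG_s=-ik\phi\,G_s\,(\xi\cdot Z-ikV_s\cdot Z).
$$

By (7) and dominated convergence in $s$, we get $\mathbb EfG_0-\mathbb EfG_1\to0$. With $v=\xi\cdot V_1$, this says that

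$$
\mathbb E[fF(\xi\cdot J)]-\mathbb E[fF(v+\sqrt q\,z)]\to0
$$

for $F(h)=e^{ikh}$. Both terms integrate $F$ against tight sequences of finite measures, so the statement extends to every bounded continuous $F$. With $f$ replaced by $1$, the two terms are equal. Apply this to $F_+$ with weight $f$ and to $F_-$ with weight $1-f$. Since $f$ does not depend on $z$, (4) follows. ∎

## 4. The displacement caused by a band gap

Given a gap of width $w=x_+-x_-$, let $\psi$ be $0$ below it, $1$ above it, and linear across it. Then

$$
|\psi(x)-\psi(x')|\le\frac{(x-x')^2}{w^2}+\frac{|x-x'|}{w}\big(1_{x\in\rm gap}+1_{x'\in\rm gap}\big).
$$

Moreover, $\sum_{\mu\ne\nu}(x_\mu-x_\mu^{(\nu)})^2\le\|\Xi\|^2|J-J^{(\nu)}|^2$. Up to exponentially small terms, the second quantity in (H) is therefore at most

$$
C\big(\Delta/w^2+\sqrt{\epsilon\Delta}/w\big).\tag{8}
$$

For a fixed gap, (H) thus holds whenever $\Delta(N\epsilon+\sqrt N)\to0$.

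We first treat rules that respect an extreme cavity activation, in the sense that for some fixed $K$

$$
\mathbb P(h<-K,\ x\ge x_+)+\mathbb P(h>K,\ x\le x_-)\to0.\tag{9}
$$

This holds if the reaction is bounded, meaning that $\mathbb P(|x-h|>K')\to0$ for some $K'$. In particular, it holds in a steady state with $x-h=\gamma g'(x)$ and $\gamma g'$ bounded, whichever branch of that equation each example follows.

**Theorem 1.** *Let $\alpha>0$, and consider a sequence of rules with $0<r_0\le|J|\le r_1$.*

*(a) If (9) holds for a fixed gap and $\epsilon\to0$, then $\liminf\Delta\,(N\epsilon+\sqrt N)>0$.*

*(b) Suppose that (9) holds with $x_-=x_+=x_0$. Suppose also that, for some $\theta>1$, we have $\mathbb P(|x-x_0|<w)\le Cw^{1+\theta}$ for all $w>0$ and all $N$. Then*

$$
\liminf\Delta\,N^{(3+\theta)/(2+2\theta)}>0.
$$

Part (b) concerns a pseudogap. In the static theory, an activation density vanishing like $|x-x_0|^\theta$ makes the average in (1) diverge when $\theta\ge1$. Part (b) turns this divergence into a power of $N$ for $\theta>1$.

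*Proof.* Suppose that the quantity in question tends to zero along a subsequence. In case (a), (H) holds. In case (b), use the interval of half-width $N^{-1/(2+2\theta)}$ about $x_0$ as the gap. Its occupancy is $O(N^{-1/2})$, and (8) again gives (H).

In both cases let $x_0$ be the centre of the gap. The law of $h$ is a mixture of centred Gaussians with standard deviations in $[r_0,r_1]$. For a small fixed $w_0$, the probability of $|h-x_0|<w_0$ therefore exceeds that of $|x-x_0|<2w_0$ by a constant. Thus $U\ge U_0>0$ for $M=1$. Taking $\eta=\alpha U_0/4$ in (3), we find that $q$ exceeds a positive constant with probability bounded away from zero.

Choose a continuous $F_+$ with values in $[0,1]$, equal to $1$ below $-K-1$ and to $0$ above $-K$. Put $F_-(h)=F_+(-h)$. The left side of (4) tends to zero, by (9) and the vanishing occupancy. The right side stays bounded away from zero, a contradiction. ∎

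Above a critical load, (9) is unnecessary. For a fixed $\kappa>0$ and independent standard Gaussians $y,z$, define

$$
\Phi(q)=\mathbb E\big(\kappa-\sqrt{1-q}\,|y|-\sqrt q\,z\big)_+^2,\qquad \alpha_0=\max_{0\le q\le1}\frac q{\Phi(q)}.\tag{10}
$$

The function $\Phi$ is continuous and positive. The load $\alpha_0$ is Gardner's expression for the capacity at stability $\kappa$ when the examples are labelled by a teacher [19].

**Theorem 2.** *Consider the gap $(-\kappa,\kappa)$ and rules with $|J|=1$. For each $\alpha$ there is $c>0$ such that, for all large $N$, every rule with $\epsilon\le c$ has $\Delta\ge c/N$. If $\alpha>\alpha_0$, every such rule has*

$$
\Delta\ge\frac c{N\epsilon+\sqrt N}.\tag{11}
$$

*Proof.* Let $\bar J=\mathbb E[J\mid\omega]$. The Efron–Stein inequality gives $\mathbb E|J-\bar J|^2\le p\Delta/2$. Since $\bar J$ is independent of the patterns and $|\bar J|\le1$, Chebyshev's inequality gives

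$$
\epsilon\ge\mathbb P(|y|<\kappa/2)-CN\Delta-o(1).
$$

This proves the first claim.

If (11) fails for every $c$, there is a sequence of rules with $\epsilon\to0$ that satisfies (H). Take $F_\pm(h)=[(\kappa\mp h)_+]_M^2$. An example in the upper band has $[x-h]_M^2\ge F_+(h)$, and one in the lower band has $[x-h]_M^2\ge F_-(h)$. So the left side of (4) is at most $U+o(1)$.

The minimum on the right side of (4) is attained at the sign of $v$. Its average over $v$ converges to $\Phi(q)$ as $M\to\infty$, uniformly in $q$. For large $M$ we obtain

$$
U\ge\mathbb E\Phi(q)-\eta-o(1).
$$

Together with (3) and $q\le\alpha_0\Phi(q)$, this yields

$$
(\alpha-\alpha_0)\min\Phi\le(1+\alpha)\eta+o(1).
$$

For $\alpha>\alpha_0$ and small $\eta$, this is impossible. ∎

## 5. Steady states of gradient descent

The noiseless dynamics of [1] is

$$
\frac{dJ}{dt}=-\frac1N\nabla E,\qquad E(J)=-\sum_\mu g(x_\mu)+\frac{\lambda N}2|J|^2,\qquad\lambda>0.\tag{12}
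$$

We consider costs that are convex on two bands and have a rounded concave corner between them. The assumptions are:

- $g'$ is bounded and Lipschitz, and $g'(0)\ne0$.
- On each of $(-\infty,x_-]$ and $[x_+,\infty)$, the function $g''$ is Lipschitz and $-k\le g''\le0$. At the end points, $g''$ is taken from the band.
- On $(x_-,x_+)$, we have $g''\ge k'$ for some $k'>\lambda+\alpha k$.

An example is the logistic cost made constant for badly misclassified examples, with the corner rounded over a narrow interval. Such a cost sacrifices difficult examples, as in [3].

**Theorem 3.** *For such a cost and any $\alpha>0$, there is $c>0$ with the following property. For large $N$, every rule whose output is almost surely a local minimum of $E$ has $\Delta\ge c/\sqrt{N\ln N}$. If $k=0$, it has $\Delta\ge c/\sqrt N$.*

*Proof.* The statements in this paragraph hold with probability $1-e^{-cN}$, simultaneously for all local minima. If $x_\mu$ were in the gap, the second derivative of $E$ along $\xi^\mu$ would be locally at most

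$$
\lambda N|\xi^\mu|^2-k'|\xi^\mu|^4+k\sum_{\nu\ne\mu}(\xi^\mu\cdot\xi^\nu)^2<0.
$$

So the gap is empty. The stationarity equation $\lambda NJ=\sum_\mu g'(x_\mu)\xi^\mu$ bounds $|J|$ above. Also $|\nabla E(0)|\ge cN$ and $\nabla E$ is $CN$-Lipschitz, which bounds $|J|$ below.

On the exceptional event, replace $J$ by a fixed unit vector. This changes $\Delta$ by an exponentially small amount.

Suppose that $\Delta=o((N\ln N)^{-1/2})$ along a subsequence. We use a leave-one-out expansion of the kind found in [1,5]. Fix $\nu$ and put

$$
H=\lambda-\frac1N\sum_{\mu\ne\nu}\min\{g''(x^{(\nu)}_\mu),0\}\,\xi^\mu\xi^{\mu T}\succeq\lambda .
$$

This matrix is independent of $\xi^\nu$. Outside the exceptional events, subtracting the two stationarity equations gives

$$
NH(J-J^{(\nu)})=g'(x_\nu)\xi^\nu-g'(x_\nu^{(\nu)})\hat\xi^\nu+\sum_{\mu\ne\nu}\mathcal R_\mu\xi^\mu,\tag{13}
$$

where $\mathcal R_\mu$ is the first-order Taylor remainder of $g'$ at $x_\mu^{(\nu)}$. We have $|\mathcal R_\mu|\le C(x_\mu-x_\mu^{(\nu)})^2$. Within a band this is Taylor's theorem. Across the gap it holds because the two points are at least $w$ apart.

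Multiply (13) by $N^{-1}\xi^{\nu T}H^{-1}$. The left side becomes $x_\nu-h_\nu$. On the right, the first term is at most $\sup|g'|/\lambda+o(1)$ in absolute value, and the second tends to zero in probability.

The numbers $\xi^{\nu T}H^{-1}\xi^\mu$ are conditionally Gaussian. With probability tending to one, all of them are $O(\sqrt{N\ln N})$. The last term is then at most $C\sqrt{N\ln N}\,|J-J^{(\nu)}|^2$. For a uniformly chosen $\nu$, this tends to zero in probability. The reaction is therefore bounded, and Theorem 1(a) gives a contradiction.

If $k=0$, assume only that $\Delta=o(N^{-1/2})$. Now $H=\lambda$, and the last term is

$$
\frac1{\lambda\sqrt N}\sum_{\mu\ne\nu}z_{\mu\nu}\big(g'(x_\mu)-g'(x_\mu^{(\nu)})\big),\qquad z_{\mu\nu}=\frac{\xi^\mu\cdot\xi^\nu}{\sqrt N}.
$$

The part with $[z_{\mu\nu}]_L$ has mean absolute value at most $CL\sqrt N\Delta+o(1)$, after averaging over $\nu$. The rest has mean absolute value at most $C\eta_L$, by Lemma A of Appendix A. Here part (iii) of the lemma treats $g'(x_\mu)$, and part (i) treats $g'(x^{(\nu)}_\mu)$. Let $N\to\infty$ and then $L\to\infty$. The reaction is again bounded, with the same contradiction. ∎

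**Corollary.** *Let $g'$ be continuous, constant on each band, and linear with slope greater than $\lambda$ on the gap. Assume that $g'(0)$, $x_-$ and $x_+$ are nonzero. Start (12) from a state that is independent of the patterns and has a density. Then $J(\infty)$ exists almost surely, and at every load its displacement satisfies $\Delta\ge c/\sqrt N$ for large $N$.*

*Proof.* For each assignment of the examples to the three pieces of $g'$, stationarity is a linear system. Its determinant is a polynomial in $\Xi$ that is nonzero at $\Xi=0$. The activations of its solution are rational functions of $\Xi$ that vanish at $\Xi=0$. Almost surely, then, the critical points are finite in number, nondegenerate, and have no activation equal to $x_\pm$.

Since $E$ is coercive, every trajectory converges to one of these points. The flow is linear near a saddle and bi-Lipschitz over finite times, so the basin of a saddle has measure zero. Theorem 3 now applies. ∎

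## 6. Rules that attain the bounds

We return to unit weights and the gap $(-\kappa,\kappa)$. For $0<q<1$ define

$$
\beta=\mathbb E\Big[|y|\big(\kappa-\sqrt{1-q}\,|y|-\sqrt q\,z\big)_+\Big],\qquad t^2=\frac{\alpha\beta^2(1-q)}{1-q+\alpha\beta^2}.
$$

Consider the condition

$$
\alpha\Phi(q)<q+t^2\quad\text{for some }q\in(0,1).\tag{14}
$$

Dividing by $\alpha$ shows that (14) holds on an open interval of loads, which we call $(0,\alpha_1)$. Since $\Phi(1-R^2)=\Phi(1)-cR+O(R^2)$, the maximum in (10) is attained at some $q\in(0,1)$. At that point $t>0$, so $\alpha_1>\alpha_0$.

**Theorem 4.** *For large $N$ there are rules with $|J|=1$ that have the following properties.*

*(a) If $\alpha<\alpha_0$, then $\epsilon\le e^{-cN}$ and $\Delta\le C/N$.*

*(b) If $\alpha<\alpha_1$, then for any prescribed $\epsilon'\in[0,1]$ we have $\epsilon\le\epsilon'+e^{-cN}$ and $\Delta\le C/(N\epsilon'+\sqrt N)$. The constants do not depend on $\epsilon'$.*

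Theorems 2 and 4 determine the optimal order of $\Delta$, for small occupancy, at every load below $\alpha_1$ other than $\alpha_0$ itself.

The rules invent a teacher, let it assign the bands, and then solve two convex problems. In case (a) the teacher is a fixed vector. In case (b) it is that vector after one unsupervised Hebbian step.

*Parameters.* In case (b), choose $q$ satisfying (14). In case (a), choose $q\in(0,1)$ with $\alpha\Phi(q)<q$ and set $t=0$. The strict inequality persists when $\kappa$ is replaced by a slightly larger $\kappa'$, which we use in $\Phi$, $\beta$ and $t$ from now on. Put $R=\sqrt{1-q-t^2}$. Choose $\rho<1$ and $d>0$ with $\rho\kappa'=\kappa+d$. Three further constants are fixed in this order: a small $\tau$, a large $\ell$, and a small $\zeta$.

*Assignment of the bands.* Let $e$ be the first basis vector, and write $\Xi=(y,\Xi_\perp)$, where $y$ now denotes the first column. In case (a), put $c_\mu=(\kappa+\ell)\,\mathrm{sgn}\,y_\mu$. In case (b), put

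$$
B=\Big(R-\frac t{\sqrt\alpha}\Big)e+\frac t{N\sqrt\alpha}\Xi_\perp^Ty,\qquad 
c_\mu=(\kappa+\ell)\Big[\frac{\xi^\mu\cdot B+\omega_\mu}{\zeta\epsilon'}\Big]_1 .
$$

The seeds $\omega_\mu$ are independent and uniform on $[-\zeta,\zeta]$. For $\epsilon'=0$, the bracket means the sign. Let $\mathcal K$ be the box with centre $(c_\mu)$ and half-width $\ell$, and let $\mathcal K^-$ be the concentric box of half-width $\ell-d$.

*The output.* Let $J_1$ minimize

$$
\mathrm{dist}(\Xi J,\mathcal K^-)^2+\tau^2N|J|^2\qquad\text{over }|J|\le\rho .
$$

Let $J_2$ be the point nearest to $J_1$ with $\Xi J_2\in\mathcal K$. Output $J_2/|J_2|$ if $J_2$ exists and $0<|J_2|\le1$. Otherwise output $e$.

*Proof of Theorem 4.* Appendix C shows that, with probability $1-e^{-cN}$, some $J_0$ with $|J_0|\le\rho$ satisfies

$$
\mathrm{dist}(\Xi J_0,\mathcal K^-)\le2\tau\sqrt N.\tag{15}
$$

Appendix D deduces that $J_2$ exists and $c\le|J_2|\le1$ with probability $1-e^{-cN}$. It also shows that

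$$
\mathbb E|J-J^{(\nu)}|^2\le\frac CN\Big(1+\sum_{\mu\ne\nu}\mathbb E\big(c_\mu-c_\mu^{(\nu)}\big)^2\Big).\tag{16}
$$

When the construction succeeds, every example with $|c_\mu|=\kappa+\ell$ is outside the gap. In case (a) this covers all the examples, and the sum in (16) vanishes.

In case (b), $|c_\mu|<\kappa+\ell$ has probability at most $\epsilon'$. Put $a_\mu=\xi^\mu\cdot(B-B^{(\nu)})$. Then

$$
\sum_{\mu\ne\nu}\mathbb Ea_\mu^2\le\mathbb E\big[\|\Xi\|^2|B-B^{(\nu)}|^2\big]\le C.
$$

Averaging over $\omega_\mu$ bounds $(c_\mu-c_\mu^{(\nu)})^2$ by $C\min(|a_\mu|,a_\mu^2/\epsilon')$. The sum in (16) is therefore at most $C\min(\sqrt N,1/\epsilon')$. ∎

## 7. Conclusion

A band gap is compatible with a displacement of order $1/N$ below the load at which a fixed, invented teacher can still open it, and incompatible above that load. In the latter regime, an empty gap costs a displacement of order at least $N^{-1/2}$, which is the cost of moving $\sqrt N$ examples across it. A rule with bounded reaction and non-degenerate norm pays this cost at every load.

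The results have three limits. They concern random patterns, and the lower bounds concern the mean displacement rather than its typical value. The matching rules are constructed only for $\alpha<\alpha_1$, and they are not claimed to satisfy (9). Finally, we have no upper bound for gradient descent, whose displacement may be much larger than $N^{-1/2}$.

## Appendix A. Large overlaps between examples

Let $z_\nu=\xi\cdot\xi^\nu/\sqrt N$, where $\xi$ is a fresh pattern. Let $\varphi$ be odd and $1$-Lipschitz, and let $a_\nu$ be scalars or vectors that do not depend on $\xi$. The Gaussian Poincaré inequality gives

$$
\mathbb E_\xi\Big|N^{-1/2}\sum_\nu a_\nu\varphi(z_\nu)\Big|^2\le\frac{\Lambda^2}N\sum_\nu|a_\nu|^2\,\mathbb E_\xi\varphi'(z_\nu)^2.\tag{17}
$$

Put $T(z)=z-[z]_L$. By Chebyshev's inequality, $\mathbb E_\xi T'(z_\nu)^2\le\Lambda^2/L^2$.

**Lemma A.** *There are numbers $\eta_L$, independent of $N$ and tending to zero as $L\to\infty$, such that:*

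*(i) $\|N^{-1/2}\sum_\nu a_\nu T(z_\nu)\|_2\le\eta_L$ whenever the $a_\nu$ do not depend on $\xi$ and $|a_\nu|\le1$;*

*(ii) $\|\mathbb E_{\nu}[a(\xi^\nu)T(z_\nu)]\|_{L^2(\xi)}\le\eta_L/\sqrt N$ for every function $a$ with $|a|\le1$;*

*(iii) $\mathbb E\max_{u,v\in[-1,1]^p}\big|\sum_{\mu\ne\nu}u_\mu v_\nu T(z_{\mu\nu})\big|\le\eta_LN^{3/2}$.*

*Proof.* Part (i) follows from (17). For (ii), take $a_\nu=a(\xi^\nu)$ in (i), average over the patterns, and use Jensen's inequality.

For (iii), the sum over $\mu\ne\nu$ is four times the average, over a uniformly random set $S$, of the sum over $\mu\in S$, $\nu\notin S$. Fix $S$ and condition on the patterns outside it. Let $\Lambda'\le\Lambda$ be their normalized operator norm. It suffices to bound $\sqrt N\max_v\sum_{\mu\in S}|Y_\mu(v)|$ over sign vectors $v$, where

$$
Y_\mu(v)=N^{-1/2}\sum_{\nu\notin S}v_\nu T(z_{\mu\nu}).
$$

The $Y_\mu$ are independent and centred. Each is Lipschitz in $\xi^\mu$ with constant $\Lambda_1=\Lambda'\sqrt{p/N}$, and $\|Y_\mu\|_2\le\Lambda_1\Lambda'/L$ by (17). Gaussian concentration and Cauchy–Schwarz give

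$$
\mathbb Ee^{s|Y_\mu|/\Lambda_1}\le1+\sqrt2\,s\,e^{s^2}\Lambda'/L .
$$

There are at most $2^p$ sign vectors, so

$$
\mathbb E\max_v\sum_{\mu\in S}|Y_\mu(v)|\le p\Lambda_1\big(s^{-1}\ln2+\sqrt2\,e^{s^2}\Lambda'/L\big).
$$

Take $s^2=\frac12\ln L$. ∎

We now bound $\mathbb E|Z|^2$. By (2),

$$
\mathbb E|Z|^2\le N^{-2}\sum_\mu\mathbb E\,u_\mu^2|\xi^\mu|^2+N^{-3/2}\sum_{\mu\ne\nu}\mathbb E[z_{\mu\nu}\,D_\nu u_\mu\,D_\mu u_\nu].
$$

The first sum is $\alpha U+o(1)$. In the second, the part with $[z_{\mu\nu}]_L$ is $o(1)$ by (5). For the part with $T(z_{\mu\nu})$, expand

$$
D_\nu u_\mu\,D_\mu u_\nu=u_\mu u_\nu-u_\mu\mathbb E_\mu u_\nu-u_\nu\mathbb E_\nu u_\mu+\mathbb E_\nu u_\mu\,\mathbb E_\mu u_\nu .
$$

Each of the four terms contributes at most $CM^2\eta_L$:

- For the first, use (iii).
- For the second, fix $\mu$ and use (i) with $\xi=\xi^\mu$. The third is symmetric.
- For the fourth, condition on the seed and the other patterns. The two factors are then functions of $\xi^\mu$ alone and of $\xi^\nu$ alone, and (ii) applies.

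Letting $N\to\infty$ and then $L\to\infty$ gives $\mathbb E|Z|^2\le\alpha U+o(1)$.

## Appendix B. Integration by parts over the examples

We prove (7). Put $G=Ae^{i\xi\cdot V}$, $\delta_\nu=V-V^{(\nu)}$ and $\gamma_\nu=A-A^{(\nu)}$. We start from

$$
\xi\cdot Z=N^{-1/2}\sum_\nu D_\nu(u_\nu z_\nu).
$$

By Lemma A(i) and (ii), replacing $z_\nu$ with $[z_\nu]_L$ changes this by at most $C\eta_L$ in $L^2$. Then (2) gives

$$
\mathbb E[fG\,\xi\cdot Z]=N^{-1/2}\sum_\nu\mathbb E\Big[u_\nu[z_\nu]_L\big\{(f-f^{(\nu)})G^{(\nu)}+f(G-G^{(\nu)})\big\}\Big]+O(\eta_L).
$$

The first term in braces contributes $o(1)$ by (6). For the second, use

$$
G-G^{(\nu)}=e^{i\xi\cdot V}(\gamma_\nu+iA\,\xi\cdot\delta_\nu)+O\big(|\gamma_\nu|^2+(\xi\cdot\delta_\nu)^2\big).
$$

The remainder contributes $o(1)$ because $A$ and $V$ are slow. The term with $\gamma_\nu$ contributes $o(1)$ by (17). What is left is $i\,\mathbb E[fGS]$, where

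$$
S=N^{-1/2}\sum_\nu u_\nu[z_\nu]_L\,\xi\cdot\delta_\nu .
$$

The gradient of $S$ in $\xi$ is

$$
N^{-1/2}\sum_\nu u_\nu[z_\nu]_L\delta_\nu+N^{-1}\sum_\nu u_\nu1_{|z_\nu|<L}(\xi\cdot\delta_\nu)\xi^\nu .
$$

Each part has mean square at most $M^2\Lambda^2N^{-1}\sum_\nu|\delta_\nu|^2$. For the first this follows from (17), and for the second from the definition of $\Lambda$. By the Poincaré inequality, we may therefore replace $S$ by

$$
\mathbb E_\xi S=N^{-1}\sum_\nu u_\nu\,\mathbb P_\xi(|z_\nu|<L)\,\xi^\nu\cdot\delta_\nu .
$$

We have $N^{-1}\sum_\nu\mathbb E(\xi^\nu\cdot\delta_\nu)^2\le C$. To see this, bound the terms $\xi^\nu\cdot V$ using $\|\Xi\|$, and note that $V^{(\nu)}$ is independent of $\xi^\nu$. Hence $\mathbb E_\xi S$ is within $C/L^2$, in $L^1$, of

$$
\Theta=N^{-1}\sum_\nu u_\nu\,\xi^\nu\cdot\delta_\nu .
$$

It remains to show that $\Theta-V\cdot Z\to0$ in $L^1$. With $A_\nu=u_\nu\,\xi^\nu\cdot V^{(\nu)}$, we have

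$$
V\cdot Z-\Theta=\frac1N\sum_\nu D_\nu A_\nu-\frac1N\sum_\nu m_\nu\cdot\delta_\nu .
$$

The last sum tends to zero because $|m_\nu|\le M$. By (2), the first has mean square at most $N^{-2}\sum_{\mu,\nu}\mathbb E(D_\mu A_\nu)^2$. The diagonal terms are bounded. For $\mu\ne\nu$, Cauchy–Schwarz gives

$$
\mathbb E(D_\mu A_\nu)^2\le C\big(\mathbb E(u_\nu-u_\nu^{(\mu)})^2\big)^{1/2}+C\,\mathbb E|\delta_\mu|^2 .
$$

The average of the right side tends to zero, by (5) and the slowness of $V$. Letting $N\to\infty$ and then $L\to\infty$ proves (7). ∎

## Appendix C. Approximate feasibility

We use Gordon's inequality in the following form [20]. Let $G,\mathbf g,\mathbf z$ have independent standard Gaussian entries, and let $m$ be continuous. With $u$ and $W$ ranging over compact sets,

$$
\mathbb P\Big(\min_u\max_W\,[u\cdot GW-m(u)]<0\Big)\le2\,\mathbb P\Big(\min_u\max_W\,[\,|W|\,\mathbf z\cdot u+|u|\,\mathbf g\cdot W-m(u)]\le0\Big).
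$$

For a compact convex set $\mathcal C$, take $|u|=1$, $|W|=\sqrt q$ and $m(u)=\min_{v\in\mathcal C}u\cdot v$. Separation by a hyperplane gives

$$
\mathbb P\big(GW\notin\mathcal C\text{ for all }|W|\le\sqrt q\big)\le2\,\mathbb P\big(\mathrm{dist}(\sqrt q\,\mathbf z,\mathcal C)\ge\sqrt q\,|\mathbf g|\big).\tag{18}
$$

Below, $o(\sqrt N)$ denotes an error whose norm is below any fixed multiple of $\sqrt N$, except with exponentially small probability. The $o(N)$ errors are understood in the same way.

Consider case (b). Put $g_1=\Xi_\perp^Ty/|y|$ and $e_1=g_1/|g_1|$, and let $\Pi$ project onto $y^\perp$. Gaussian conditioning gives

$$
\Xi e_1=|g_1|\,y/|y|+\Pi\tilde y,\qquad \Xi W=\Pi GW\quad(W\perp e,e_1),
$$

where $\tilde y$ and $G$ are standard Gaussian and independent of each other and of $(y,g_1)$. Consequently,

$$
\Xi B=Ry+t\tilde y+o(\sqrt N),\qquad v_0:=\Xi(Re+te_1)=Ry+t\tilde y+\frac t{\sqrt\alpha}y+o(\sqrt N).
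$$

Define, coordinate by coordinate,

$$
\sigma=\mathrm{sgn}(Ry+t\tilde y),\qquad h^*=Ry+t\tilde y+\sqrt q\,\mathbf z,\qquad b^*=\sigma(\kappa'-\sigma h^*)_+ .
$$

Each coordinate satisfies $\mathbb E\,b^{*2}=\Phi(q)$ and $\mathbb E\,yb^*=R\beta/\sqrt{1-q}=t/\sqrt\alpha$. The last equality is the reason for our choice of $t$. Thus

$$
v_0+\sqrt q\,\Pi\mathbf z+\Pi b^*=h^*+b^*+o(\sqrt N),\qquad|\Pi b^*|^2=N(\alpha\Phi(q)-t^2)+o(N).
$$

Let $\mathcal K^\circ$ be the box with centre $(\kappa+\ell)\sigma$ and half-width $\ell-d$. Since $\rho\sigma(h^*+b^*)\ge\kappa+d$, the vector $\rho(h^*+b^*)$ is within $\tau\sqrt N/2$ of $\mathcal K^\circ$ once $\ell$ is large. Hence the set

$$
\mathcal C=\{v\in y^\perp:\ \mathrm{dist}(\rho(v_0+v),\mathcal K^\circ)\le\tau\sqrt N\}
$$

contains $\sqrt q\,\Pi\mathbf z+\Pi b^*$.

Apply (18) in the space $y^\perp$. Because $\alpha\Phi(q)-t^2<q$, its right side is exponentially small. We obtain $W\perp e,e_1$ with $|W|\le\sqrt q$ such that $J_0=\rho(Re+te_1+W)$ satisfies $\mathrm{dist}(\Xi J_0,\mathcal K^\circ)\le\tau\sqrt N$.

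The centre $c_\mu$ can differ from $(\kappa+\ell)\sigma_\mu$ only if

$$
|Ry_\mu+t\tilde y_\mu|\le3\zeta\qquad\text{or}\qquad|\xi^\mu\cdot B-Ry_\mu-t\tilde y_\mu|>\zeta .
$$

With probability $1-e^{-cN}$, this affects at most $C\zeta p$ examples. For small $\zeta$, these are fewer than half of all examples and add at most $\tau\sqrt N$ to the distance. This proves (15).

Case (a) follows from the same calculation without $e_1$, taking $t=0$, $\Pi=1$ and $G=\Xi_\perp$.

## Appendix D. Stability of the two convex problems

Fix $\nu$, and let primes denote quantities computed after its replacement. Put $\delta_\mu=|c_\mu-c'_\mu|$ for $\mu\ne\nu$, and $L_0=\kappa+2\ell$.

*The first problem.* Let $x=\Xi J_1$, and let $r=x-P_{\mathcal K^-}x$ be the residual from the projection onto $\mathcal K^-$. Adding the optimality inequalities of $J_1$ and $J_1'$ gives

$$
\tau^2N|J_1-J_1'|^2\le-\sum_{\mu\ne\nu}(r_\mu-r'_\mu)(x_\mu-x_\mu')-r_\nu\,\xi^\nu\cdot(J_1-J_1')-r_\nu'\,\hat\xi^\nu\cdot(J_1'-J_1).
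$$

The residual $r_\mu$ is a nondecreasing $1$-Lipschitz function of $x_\mu-c_\mu$. Each term of the sum, with its minus sign, is therefore at most

$$
|r_\mu-r_\mu'|\delta_\mu-(r_\mu-r'_\mu)^2\le\delta_\mu^2/4.
$$

Since $|x_\nu-r_\nu|\le L_0$, the next term is at most $(L_0+|\xi^\nu\cdot J_1'|)^2/4$. This has bounded mean, because $J_1'$ is independent of $\xi^\nu$. The last term is symmetric. Hence $J_1$ satisfies (16).

*Existence of $J_2$.* Let $\hat\Xi$ be $\Xi$ with the row $\hat\xi^\nu$ appended, and put $Q=\hat\Xi\hat\Xi^T/N$. We use the restricted isometry property [21]. For some $s_0>0$, with probability $1-e^{-cN}$, every principal submatrix of $Q$ of size at most $2s_0N$ is within $1/2$ of the identity in operator norm.

Work on the event that this holds, and that both training sets satisfy $\Lambda\le\Lambda_0$ and the conclusions of Appendix C. Choose $\tau$ so that

$$
3\tau(1+2\Lambda_0^2)\le d\sqrt{s_0},\qquad6\Lambda_0\tau\le1-\rho .
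$$

By (15), $\mathrm{dist}(\Xi J_1,\mathcal K^-)\le3\tau\sqrt N$. Consequently, whenever $|J-J_1|\le6\Lambda_0\tau$, at most $s_0N$ activations of $J$ lie outside the interior of their intervals in $\mathcal K$.

We use the truncation iteration of Lyubarskii and Vershynin [22]. Starting from $J^0=J_1$, put

$$
r^n=\Xi J^n-P_{\mathcal K}\Xi J^n,\qquad J^{n+1}=J^n-\Xi^Tr^n/N .
$$

Then $|r^{n+1}_\mu|\le|((1-Q)r^n)_\mu|$. By induction, the iterates stay within $6\Lambda_0\tau$ of $J_1$, the residuals are supported on at most $s_0N$ examples, and $|r^n|\le2^{-n}\,3\tau\sqrt N$.

The limit is feasible. So $J_2$ exists, $|J_2-J_1|\le6\Lambda_0\tau$, and $|J_2|\le1$. At least half of its activations have absolute value at least $\kappa$, which gives $|J_2|\ge c$.

*The second problem.* Put $W=J_2-J_1$. The optimality conditions give $NW=\Xi^Tu$, where the multiplier $u$ is supported on at most $s_0N$ examples. It is positive only at lower end points of the intervals and negative only at upper ones.

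Extend $u$ and $u'$ by zero to the rows of $\hat\Xi$. Then $N(W-W')=\hat\Xi^T(u-u')$, and restricted isometry gives

$$
|u-u'|\le\sqrt{2N}\,|W-W'|.
$$

Also,

$$
N|W-W'|^2=(u-u')\cdot\hat\Xi(J_2-J_2')-(u-u')\cdot\hat\Xi(J_1-J_1').
$$

For $\mu\ne\nu$, the sign conditions imply

$$
(u_\mu-u_\mu')\,\xi^\mu\cdot(J_2-J_2')\le|u_\mu-u'_\mu|\,\delta_\mu .
$$

For the row $\xi^\nu$, we have $|\xi^\nu\cdot(J_2-J_2')|\le L_0+|\xi^\nu\cdot J'|$, where $J'$ is the normalized output. The row $\hat\xi^\nu$ is symmetric. By Cauchy–Schwarz,

$$
N|W-W'|^2\le C\Big(1+\sum_{\mu\ne\nu}\delta_\mu^2+(\xi^\nu\cdot J')^2+(\hat\xi^\nu\cdot J)^2+N|J_1-J_1'|^2\Big).
$$

The two scalar products are standard Gaussians. Normalization is Lipschitz on $|J_2|\ge c$, and the exceptional event contributes $O(e^{-cN})$. Taking expectations proves (16). ∎

## References

1. K. Y. M. Wong, S. Li and P. Luo, *Mean-field theory of learning: from dynamics to statics*, cond-mat/0006251.
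2. M. Bouten, J. Phys. A **27**, 6021 (1994).
3. P. Luo and K. Y. M. Wong, cond-mat/0006206 and cond-mat/0107405.
4. M. Celentano, C. Cheng and A. Montanari, arXiv:2112.07572.
5. N. El Karoui, Probab. Theory Relat. Fields **170**, 95 (2018).
6. H. Cui, arXiv:2607.09250.
7. M. Vilucchio, Y. Dandi, M. Pirio Rossignol, C. Gerbelot and F. Krzakala, arXiv:2502.20003.
8. A. Montanari and B. Saeed, arXiv:2602.14969.
9. A. Mietzner, M. Opper and W. Kinzel, J. Phys. A **28**, 2785 (1995).
10. Z. Karnin, E. Liberty, S. Lovett, R. Schwartz and O. Weinstein, arXiv:1107.1358.
11. A. Montanari and K. Zhou, arXiv:2606.28573.
12. B. Huang, M. Sellke and N. Sun (2026), as described in S. Li and G. Schoenbach, arXiv:2611.03397.
13. S. Gong, B. Huang, S. Li and M. Sellke, arXiv:2604.00328.
14. N. Varma and Y. Yoshida, *Average sensitivity of graph algorithms*, SODA (2021).
15. A. Montanari and K. Zhou, arXiv:2206.06526.
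16. S. Chatterjee, Ann. Probab. **36**, 1584 (2008).
17. I. Benjamini, G. Kalai and O. Schramm, Publ. Math. IHÉS **90**, 5 (1999).
18. R. Impagliazzo, R. Lei, T. Pitassi and J. Sorrell, *Reproducibility in learning*, STOC (2022).
19. E. Gardner, J. Phys. A **21**, 257 (1988); M. Opper, W. Kinzel, J. Kleinz and R. Nehl, J. Phys. A **23**, L581 (1990).
20. Y. Gordon, Lecture Notes in Math. **1317**, 84 (1988); C. Thrampoulidis, S. Oymak and B. Hassibi, *Regularized linear regression: a precise analysis of the estimation error*, COLT (2015).
21. E. Candès and T. Tao, IEEE Trans. Inf. Theory **51**, 4203 (2005).
22. Y. Lyubarskii and R. Vershynin, IEEE Trans. Inf. Theory **56**, 3491 (2010).
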